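# Stable Coalitions in Personalized Federated Learning: Short Proofs and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the two main stability theorems for coalitional personalized federated learning. They assert that the algorithms BISCAN (atomic agents) and SPREAD (non-atomic agents) return coalition structures that are in-coalition core stable and individually stable. We control both properties with one number, the *load* of a coalition, and two short algebraic lemmas. These prove the SPREAD theorem in full, and also the in-coalition core stability of BISCAN. The remaining stability claim is false: BISCAN is not individually stable on a five-agent instance. As a partial repair, we give a linear-time algorithm whose output is in-coalition core stable and admits no deviation by a boundary agent to the neighboring coalition. We do not settle whether in-coalition core stability can always be combined with stability against all single-agent moves in the atomic regime.

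## 1 Introduction

In federated learning, a client who pools data with others lowers the variance of her estimate but inherits a bias when their distributions differ from hers. Self-interested clients therefore care about who else is in their group. A grouping announced by a server will last only if no subgroup wants to break away and no client can profitably gain admission elsewhere.

Anonymous (n.d.), cited below as [CPFL], models this situation as a hedonic game on the real line. Its main results are Theorem 3.5, on BISCAN, and Theorem 4.6, on SPREAD. The arguments track the favorite coalition of each boundary agent, using three auxiliary lemmas and a corollary in the atomic regime and a separate differential analysis in the non-atomic regime.

We instead attach to each coalition its load,

$$Q=\text{mass}\times(\text{mean}-\text{left end})\times(\text{right end}-\text{mean}),$$

and compare it with the variance parameter $T$ of the game. If $Q\le T$, **no subset breaks away**. If $Q\ge T/2$, **nobody is admitted from either side**. Each fact takes a few lines, and the same lines serve both regimes.

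**Contributions.**

- We prove Theorem 4.6 of [CPFL] in full (Theorem 4.1). The proof uses no derivatives and covers every measurable breakaway set, whereas the original treats subintervals.
- Theorem 3.5 of [CPFL] claims linear time, in-coalition core stability and individual stability. We prove the first two claims (Theorem 3.1) and refute the third (Proposition 3.2). That theorem therefore has no proof as stated.
- We give a linear-time algorithm, SLIDE, that keeps in-coalition core stability and excludes the boundary moves examined in the original proof (Theorem 3.3). This is weaker than individual stability as defined in [CPFL], which lets any agent apply to any coalition.

### 1.1 Related Work

**Hedonic Games.** The model goes back to Drèze & Greenberg (1980); see Bogomolnaia & Jackson (2002) for individual stability. When coalitions must be connected in a tree, Demange (2004) constructs core stable outcomes from recursively computed guarantee levels. Building on this, Igarashi & Elkind (2016, Theorem 1) find an individually stable partition with $O(K^4)$ preference queries for $K$ agents. On a path, their deviations are our boundary moves, and **SLIDE adapts their algorithm and its correctness argument**. What we add for this game is linear time and protection against disconnected breakaway sets.

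For distance-based costs on a line, Milchtaich & Winter (2002) and de la Haye et al. (2026) obtain stability against all moves by treating boundary moves only. The monotonicity they use fails here, because enlarging a coalition can help a distant agent. Bogomolnaia et al. (2007) study admission by unanimous consent for a uniform population sharing the cost of public facilities.

**Coalitions in Federated Learning.** Donahue & Kleinberg (2021) analyze the game with a common prior, and Hasan (2026) studies a potential-game model with designed allocations. We know of no proof of the two theorems considered here other than the arguments in [CPFL].

We borrow two ingredients from that paper. The threshold $Q=T/2$ is its condition for a favorite coalition, and summing the errors of a breakaway set is a step in its Proposition 3.3(a). Our shortcut is to bound that sum by the load. The product of the two distances in $Q$ is also familiar from the variance bound of Bhatia & Davis (2000). No proof below relies on a cited result.

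## 2 Problem Formulation and Preliminaries

In this section, we write the two regimes in a common form, recall the solution concepts and state the two lemmas. All proofs are in the Appendix.

**Notation.** We write $[i:j]=\{i,\dots,j\}$. Integrals over a coalition are taken with respect to mass, so they are sums in the atomic regime.

### 2.1 Agents and Coalitions

Each agent has a prior mean $x\in\mathbb R$. A coalition $C$ has a mass $N_C>0$ and a mean $x_C=N_C^{-1}\int_C x$. Omitting an additive constant $V$ that affects no comparison, the error of a member at $x$ is

$$E_x(C)=(x-x_C)^2+\frac{T}{N_C}. \tag{1}$$

This covers equations (4) and (7) of [CPFL].

**Atomic agents.** There are $K$ agents of mass one, given in sorted order $x_1\le\dots\le x_K$. We write $E_i$ for $E_{x_i}$. Here $T=S/n-V$, where $S$ is the sampling variance, $V$ the prior variance and $n$ the common sample size. An *interval* is a set $[i:j]$.

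**Non-atomic agents.** Mass has a positive, continuous density $f$ with exponentially decaying tails and total mass $K$. Coalitions are measurable sets of positive mass, and $T=S>0$.

If $T\le0$, then (1) is at least $T$, the error of an atomic agent who stays alone, so the singletons are stable in every sense. From now on, $T>0$.

### 2.2 Solution Concepts

A coalition structure is a partition of the agents into coalitions.

**Definition 2.1 (In-Coalition Core Stability).** *A coalition $D\subseteq C$ blocks $C$ if $E_x(D)\le E_x(C)$ for every member of $D$, strictly for at least one. A structure is in-coalition core stable if none of its coalitions is blocked.*

**Definition 2.2 (Individual Stability).** *A member of a coalition vetoes a newcomer if the newcomer's entry strictly raises her error. A structure is individually stable if every move to another of its coalitions that strictly lowers the mover's error is vetoed.*

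A mover of mass zero changes nobody's error and can never be vetoed, while the non-atomic argument in [CPFL] rests on the veto of a boundary agent. We make this reading precise by giving the non-atomic mover a mass $w>0$. Our result holds for every $w$, however small.

### 2.3 Exact Error Analysis

**Definition 2.3 (Load).** *If the prior means in $C$ have left end $a$ and right end $b$, the load of $C$ is*

$$Q(C)=N_C\,(x_C-a)(b-x_C).$$

The first lemma concerns departures.

**Lemma 2.4.** *If $Q(C)\le T$, then no subset blocks $C$.*

The second concerns arrivals. By reflection, it also holds with left and right exchanged.

**Lemma 2.5.** *Let $C$ have ends $a\le b$, and let $C'$ be obtained by adding a newcomer of mass $w>0$ at a point $y\ge b$.*

*(a) $Q(C')\ge Q(C)$.*

*(b) If $Q(C)\ge T/2$, the agent at $a$ vetoes the newcomer.*

*(c) If the agent at $a$ does not veto, then $Q(C')\le T$. If she does, then $Q(C')>T/2$.*

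Together, Lemmas 2.4 and 2.5(b) show that a partition into intervals has both stability properties whenever all its loads lie in $[T/2,T]$.

## 3 Stability with Atomic Agents

In this section, we determine which claims about BISCAN hold and then give the partial repair. Running times count arithmetic operations. After prefix sums are computed in $O(K)$ time, any error or load on an interval takes $O(1)$ time to evaluate.

### 3.1 Stability Analysis of BISCAN

BISCAN ([CPFL], Algorithm 1) makes two passes.

**Forward pass.** The leftmost unassigned agent opens a coalition and appends the following agents until she vetoes one. This is repeated until everyone is assigned.

**Backward pass.** The last coalition repeatedly takes over the agent immediately to its left, as long as both that agent and the coalition's current rightmost member prefer the transfer. The preceding coalition then does the same, and so on. The pass ends when a coalition receives nobody, a coalition is emptied, or the first coalition is reached.

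**Theorem 3.1.** *BISCAN runs in $O(K)$ time, and its output is in-coalition core stable.*

The reason is that no step of either pass creates a load above $T$. However, nothing keeps the loads above $T/2$.

**Proposition 3.2.** *For $n=1$, $S=13$, $V=1$ and prior means $(0,2,4,5,12)$, BISCAN returns $\{\{1,2\},\{3,4\},\{5\}\}$, which is not individually stable.*

The instance is the example of [CPFL, Proposition 3.3(b)], reflected and extended by one distant agent. That agent ends the backward pass before it reaches the unstable boundary.

The faulty step in the original proof is its Lemma 3.4(b), by which a coalition built in the forward pass would also refuse its left neighbor. Here $\{3,4\}$ stops growing only because agent 5 is far away. Its load is $1/2$, far below $T/2=6$, and it welcomes agent 2.

### 3.2 Boundary Moves and SLIDE

In a partition into intervals, a *boundary move* is a move of agent $l-1$ or agent $j+1$ into a coalition $[l:j]$.

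Following Igarashi & Elkind (2016), we compute for each $j$ the coalition $B_j$ that agent $j$ would receive if she were the last agent. Her error in $B_j$ then serves as her guarantee. For $l<j$, call $[l:j]$ *viable* if

$$Q([l:j])\le T\qquad\text{and}\qquad E_l([l:j])\le E_l(B_l). \tag{2}$$

Singletons are viable by convention.

**Algorithm 1: SLIDE**

```
Input: sorted prior means x_1, ..., x_K and T > 0.
l ← 1
for j = 1, ..., K do
    while [l:j] is not viable do
        l ← l + 1
    while l > 1 and [l-1:j] is viable and E_j([l-1:j]) ≤ E_j([l:j]) do
        l ← l - 1
    B_j ← [l:j]
j ← K
while j > 0 do
    output B_j;  j ← min(B_j) - 1
```

**Theorem 3.3.** *SLIDE runs in $O(K)$ time. Its output is in-coalition core stable, and every boundary move that strictly lowers the mover's error is vetoed.*

The theorem makes no claim about other moves, such as a jump over an intermediate coalition. By Lemma 2.5(b), these can succeed only if the receiving coalition has load below $T/2$.

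## 4 Stability with Non-Atomic Agents

In this section, we turn to the continuum, where the load can be tuned exactly. SPREAD ([CPFL], Algorithm 2) starts at an arbitrary point and lays intervals end to end in both directions. Each interval $C=[a,b]$ is chosen to satisfy equations (10)–(11) of that paper, namely

$$\frac{S}{N_C}=2\,(x_C-a)(b-x_C). \tag{3}$$

**Theorem 4.1.** *Every step of SPREAD has a solution. For any starting point and any choice of solutions, the intervals partition $\mathbb R$ up to shared endpoints, and the resulting structure is in-coalition core stable and individually stable.*

Equation (3) says that $Q(C)=T/2$, so both lemmas apply at once.

## 5 Conclusion

Two thresholds for one quantity prove the SPREAD theorem and the valid stability claim for BISCAN. They also locate the failure of the other claim: a gap between atomic agents can leave a coalition with load below $T/2$.

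SLIDE restores stability against boundary moves in linear time. We have neither proved nor disproved that every atomic instance has an in-coalition core stable structure that is individually stable against all moves. In view of Proposition 3.2, this existence question is not settled by [CPFL] either.

## References

Anonymous. Coalitional personalized federated learning: A hedonic game perspective. Manuscript under double-blind review, n.d. Cited as [CPFL].

Rajendra Bhatia and Chandler Davis. A better bound on the variance. *American Mathematical Monthly*, 107(4):353–357, 2000.

Anna Bogomolnaia and Matthew O. Jackson. The stability of hedonic coalition structures. *Games and Economic Behavior*, 38(2):201–230, 2002.

Anna Bogomolnaia, Michel Le Breton, Alexei Savvateev, and Shlomo Weber. Stability under unanimous consent, free mobility and core. *International Journal of Game Theory*, 35, 2007. doi: 10.1007/s00182-006-0043-4.

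Merlin de la Haye, Pascal Lenzner, Farehe Soheil, and Marcus Wunderlich. Metric hedonic games on the line. arXiv:2602.05888, 2026.

Gabrielle Demange. On group stability in hierarchies and networks. *Journal of Political Economy*, 112(4):754–778, 2004.

Kate Donahue and Jon Kleinberg. Model-sharing games: Analyzing federated learning under voluntary participation. *Proceedings of the AAAI Conference on Artificial Intelligence*, 35(6):5303–5311, 2021.

Jacques H. Drèze and Joseph Greenberg. Hedonic coalitions: Optimality and stability. *Econometrica*, 48(4):987–1003, 1980.

Cengis Hasan. Stable and budget-feasible coalition formation for clustered federated learning: A hedonic potential-game approach. arXiv:2607.26788, 2026.

Ayumi Igarashi and Edith Elkind. Hedonic games with graph-restricted communication. In *Proceedings of AAMAS*, pp. 242–250, 2016. arXiv:1602.05342.

Igal Milchtaich and Eyal Winter. Stability and segregation in group formation. *Games and Economic Behavior*, 38(2):318–346, 2002.

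## Appendix

### A.1 Proofs for Section 2

**Proof of Lemma 2.4.** Let $C$ have ends $a\le b$ and mass $N$, and let $D\subseteq C$ have mass $s>0$. By reflection, assume $d=x_C-x_D\ge0$. Since $x_D\ge a$ and $\int_C(x-x_C)=0$,

$$d\le x_C-a,\qquad sd=\int_{C\setminus D}(x-x_C)\le(N-s)(b-x_C).$$

Multiplying gives $sd^2\le(1-s/N)\,Q(C)\le(1-s/N)\,T$. Using $\int_D(x-x_C)^2=\int_D(x-x_D)^2+sd^2$, we obtain

$$\int_D\bigl(E_x(D)-E_x(C)\bigr)=\Bigl(1-\frac sN\Bigr)T-sd^2\ \ge\ 0.$$

If no member of $D$ loses, the integrand is nonpositive, so it vanishes almost everywhere on $D$. In the atomic regime, this means that it vanishes at every member. In the non-atomic regime, it is an affine function of $x$ with infinitely many zeros, so it vanishes identically. In either case nobody gains. □

**Proof of Lemma 2.5.** Put $N=N_C$, $u=x_C-a\ge0$ and $t=y-x_C\ge b-x_C\ge0$. The newcomer shifts the mean by $\delta=wt/(N+w)$, so

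$$Q(C')=(N+w)(u+\delta)(t-\delta)=Nt(u+\delta)\ \ge\ Ntu\ \ge\ Q(C). \tag{4}$$

This proves (a). Next,

$$E_a(C')-E_a(C)=\delta(2u+\delta)-\frac{wT}{N(N+w)}=\frac{w}{N(N+w)}\bigl(Q(C')+Ntu-T\bigr).$$

Thus the agent at $a$ vetoes exactly when $Q(C')+Ntu>T$. Part (c) follows from $0\le Ntu\le Q(C')$.

For (b), $Q(C)\ge T/2>0$ forces $t>0$, so the first inequality in (4) is strict. Hence $Q(C')+Ntu>2Q(C)\ge T$. □

### A.2 Proofs for Section 3

**Proof of Theorem 3.1.** Each coalition begins as a singleton, with load $0$. It changes only by gaining an agent at one end without a veto from the other end, or by losing an end agent. By Lemma 2.5(c) and (a), its load stays at most $T$. Lemma 2.4 now gives in-coalition core stability.

The forward pass examines candidates in increasing order and the backward pass in decreasing order, at $O(1)$ cost each. The total time is $O(K)$. □

**Proof of Proposition 3.2.** Here $T=12$. The errors of agent 1 in $\{1\}$, $\{1,2\}$ and $\{1,2,3\}$ are $12$, $7$ and $8$. The errors of agent 3 in $\{3\}$, $\{3,4\}$ and $\{3,4,5\}$ are $12$, $25/4$ and $13$. The forward pass therefore forms $\{1,2\}$, $\{3,4\}$ and $\{5\}$.

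In $\{4,5\}$, both members would have error $73/4$, which is worse for each. The backward pass ends without a transfer.

Now let agent 2 join $\{3,4\}$. The new mean is $11/3$, and the errors change as follows.

| Agent | Before | After |
|---|---|---|
| 2 | $7$ | $61/9$ |
| 3 | $25/4$ | $37/9$ |
| 4 | $25/4$ | $52/9$ |

All three agents strictly gain, so the output is not individually stable. □

**Proof of Theorem 3.3.** Every $B_j=[l:j]$ satisfies (2): by viability if $l<j$, and trivially if $l=j$. Lemma 2.4 gives in-coalition core stability. For boundary moves, consider adjacent output coalitions $B_{l-1}=[p:l-1]$ and $B_j=[l:j]$.

*Agent $l-1$ moves right.* Suppose she gains and $j$ does not veto. Then $[l-1:j]$ is viable, by her gain and Lemma 2.5(c), and $E_j([l-1:j])\le E_j([l:j])$. The second inner loop of round $j$ would not have stopped at $l$, a contradiction.

*Agent $l$ moves left.* Suppose $p$ does not veto. Then $Q([p:l])\le T$ by Lemma 2.5(c), and $E_p([p:l])\le E_p(B_{l-1})\le E_p(B_p)$. So round $l$ starts from the viable interval $[p:l]$. Its first inner loop does nothing, and its second never raises the error of agent $l$. Hence

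$$E_l(B_j)\le E_l(B_l)\le E_l([p:l]),$$

and she does not gain by moving.

*Running time.* We claim that, for each $i$, the pointer steps down from $i+1$ to $i$ at most once. Otherwise it steps back up in between, so there are rounds $j_1<j_2\le j_3$, all greater than $i$, such that $[i:j_1]$ and $[i:j_3]$ are viable but $[i:j_2]$ is not. By Lemma 2.5(a), $Q([i:j_2])\le Q([i:j_3])\le T$. It follows that

$$E_i([i:j_2])>E_i(B_i)\ge E_i([i:j_1]).$$

Agent $i$ therefore vetoes one of the successive additions $j_1+1,\dots,j_2$. By Lemma 2.5(c) and (a), the load exceeds $T/2$ from then on, so by (b) every further addition raises her error. This gives $E_i([i:j_3])>E_i(B_i)$, contradicting viability.

The pointer thus makes fewer than $K$ downward steps, and hence fewer than $2K$ upward steps. Each test takes $O(1)$ time. □

### A.3 Proof for Section 4

**Proof of Theorem 4.1.** Fix $a$ and let $C=[a,b]$. The load

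$$Q(C)=(b-x_C)\int_a^b(x-a)f(x)\,dx$$

is continuous in $b>a$ and at most $K(b-a)^2/4$. It tends to infinity with $b$, because the integral is positive and increasing while $x_C$ stays bounded. So $Q(C)=T/2$ has a solution, and every solution has $b-a\ge\sqrt{2T/K}$. The same holds leftwards, so the intervals of SPREAD cover $\mathbb R$.

Each interval has load $T/2$. By Lemma 2.4, no subset blocks it. By Lemma 2.5(b), a newcomer from either side is vetoed by the agent at the opposite end. By continuity of (1), all members near that end also veto, so the assignment of shared endpoints is immaterial. □
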